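\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf A Short Proof of the Third Order Inequality for\\
Differential Entropy in Dimensions at Most Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X_t$ be an $n$-dimensional random vector perturbed by independent Gaussian
noise of covariance $tI$, and suppose that its differential entropy $H(X_t)$ is
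finite. Guo, Yuan and Gao proved that $(\dd^3/\dd t^3)H(X_t)\ge0$ for $n=2,3,4$
by solving a semidefinite program for each dimension, the largest with 80
variables and 1966 constraints. We give one short proof, checkable by hand, for
all $n\le4$. After adding a single divergence to the integrand and completing
two squares, what remains is the Cauchy--Schwarz inequality for $n-1$ numbers.
The proof needs no moment or log-concavity assumption and gives a strictly
positive lower bound. We also show that the inequality fails for all
sufficiently large $n$.
\end{abstract}

\section{Introduction}

In 1985, Costa~\cite{Costa} sharpened Shannon's {\em entropy power inequality
(EPI)}~\cite{Shannon} in the case where one summand is Gaussian. His theorem
concerns the first two derivatives of entropy along the heat flow. This paper is
about the third.

Let $X$ be a random vector in $\R^n$ with an arbitrary law, let $Z\sim N(0,I)$
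be independent of $X$, and put $X_t=X+\sqrt t\,Z$ for $t>0$. Then $X_t$ has the
smooth positive density
\[
p_t(x)=(2\pi t)^{-n/2}\,\E\exp\left(-\frac{|x-X|^2}{2t}\right).
\]
Its {\em differential entropy}, {\em Fisher information} and {\em entropy power}
are
\[
H(X_t)=-\int_{\R^n}p_t\log p_t\,\dd x,\qquad
J(t)=\int_{\R^n}\frac{|\nabla p_t|^2}{p_t}\,\dd x,\qquad
N(X_t)=\frac{e^{2H(X_t)/n}}{2\pi e}.
\]
Costa's EPI says that $N(X_t)$ is concave in $t$. Shorter proofs were found by
Dembo~\cite{Dembo} and Villani~\cite{Villani}.

In connection with a question of McKean~\cite{McKean}, Cheng and Geng~\cite{CG}
conjectured that the derivatives of the entropy alternate in sign. As
in~\cite{GYG}, write
\[
D(m,n):\qquad (-1)^{m+1}\frac{\dd^m}{\dd t^m}H(X_t)\ge0
\]
for this assertion in order $m$ and dimension $n$. The cases $m=1,2$ follow from
Costa's work, and $D(3,1)$ and $D(4,1)$ were established in~\cite{CG}. Gu and
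Sellke~\cite{GS} have since disproved $D(5,1)$.

The statement $D(3,n)$ says that $J$ is convex. For log-concave densities this
holds in every dimension, by a result of Toscani~\cite{Toscani}. For general
densities, Guo, Yuan and Gao~\cite{GYG} (see also~\cite{GYG2}) proved $D(3,2)$,
$D(3,3)$ and $D(3,4)$ by semidefinite programming (SDP), a tool used for $n=1$
by Zhang, Anantharam and Geng~\cite{ZAG}. Table~\ref{tab} shows the sizes of the
three programs. For $n=2$ the stronger inequality $JJ''\ge c(J')^2$ is known,
with $c=1/2$ by Liu and Gao~\cite{LG} and with $c=0.926764$ by a
computer-assisted proof of Abu-Ajamieh and Huo~\cite{AH}. It fails for
$c=1$~\cite{ZFGW}. We know of no earlier proof of $D(3,3)$ or $D(3,4)$ that does
not rely on a computer.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $D(3,2)$ & $D(3,3)$ & $D(3,4)$\\
\hline
Variables & 14 & 38 & 80\\
Constraints & 63 & 512 & 1966\\
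\hline
\end{tabular}
\caption{The sum-of-squares problems solved in~\cite{GYG}}
\label{tab}
\end{table}

We give an elementary proof of the theorem of Guo, Yuan and Gao, in the
following slightly stronger form.

\begin{theorem}\label{main}
Let $n\le4$ and let $X$ be any random vector in $\R^n$. For every $t>0$,
\[
J''(t)\ \ge\ \frac{3}{3136}\int_{\R^n}\frac{|\nabla p_t|^6}{p_t^5}\,\dd x\ >\ 0 .
\]
If $H(X_t)$ is finite, then $\frac{\dd^3}{\dd t^3}H(X_t)=\frac12J''(t)>0$. In
particular, $D(3,n)$ holds for $n=1,2,3,4$.
\end{theorem}

The proof has three steps. First, we write $J''$ as an integral in which third
derivatives of $p_t$ occur only through the vector $\nabla(\Delta p_t/p_t)$.
Second, we add one explicit divergence and complete two squares. This gives
identity~\eqref{identity}, which is the same in every dimension. Third, we
diagonalize the Hessian of $\log p_t$ and see that the remaining term is
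nonnegative when $n-1\le3$.

The general strategy of integrating by parts until squares appear is that
of~\cite{CG,GYG}. Our identity is a multivariate analogue of the formula of
Cheng and Geng for $n=1$, which consists of a square and a sixth power of the
score. Computing with a few rotation invariant quantities instead of coordinates
is also an established idea, used by Villani~\cite{Villani} and by J\"ungel and
Matthes~\cite{JM}. Our contribution is the particular divergence and the
resulting identity.

Section~\ref{sec-2} computes the derivatives and the constraints.
Section~\ref{sec-3} recovers Costa's EPI, which is also reproved in~\cite{GYG},
from the same formulas. Theorem~\ref{main} is proved in Section~\ref{sec-4},
which does not depend on Section~\ref{sec-3}. Section~\ref{sec-5} discusses the
restriction on the dimension.

\section{Derivatives and constraints in vector form}\label{sec-2}

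In this section $n$ is arbitrary.

\subsection{Preliminaries}

Write $p=p_t$, let $\Delta$ be the Laplacian, and set
\[
v=\nabla\log p,\quad A=\operatorname{Hess}\log p,\quad w=Av,\quad
r=|v|^2,\quad h=\tr A,\quad q=\frac{\Delta p}{p}.
\]
Let $|A|^2=\tr A^2$ and $\av{f}=\int fp$. Integrals without limits are over
$\R^n$. From the definitions,
\begin{equation}\label{space}
q=h+r,\qquad \nabla r=2w,\qquad \nabla h=\nabla q-2w,\qquad
\nabla\Delta p=p\,(\nabla q+qv).
\end{equation}
The heat equation $2\partial_tp=\Delta p$ gives $2\partial_t\log p=q$, and
\begin{equation}\label{time}
2\partial_th=\Delta q,\qquad 2\partial_tq=\frac{\Delta^2p}{p}-q^2 .
\end{equation}

Let $\cP$ be the set of real polynomials in the ratios $\partial^\alpha p/p$,
where $\partial^\alpha$ ranges over the spatial derivatives. It contains $r,h,q$
and the entries of $v,A,w$. By the quotient rule and the heat equation, both
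$\cP$ and $p\cP$ are closed under differentiation in $x$ and in $t$. The next
lemma justifies all the integrations by parts and differentiations below. It is
standard, and part~(b) is de Bruijn's identity~\cite{Stam}. Appendix~A gives a
proof that uses no moments of $X$.

\begin{lemma}\label{reg}
{\rm(a)} Every $f\in p\cP$ is integrable in $x$, and
$\int\partial_{x_i}f=0$ and $\frac{\dd}{\dd t}\int f=\int\partial_tf$.

{\rm(b)} If $H(X_t)$ is finite for one $t>0$, then it is finite for all $t>0$,
and $\frac{\dd}{\dd t}H(X_t)=\frac12J(t)$.
\end{lemma}

\subsection{Compute the derivatives}

\begin{lemma}\label{deriv}
We have $J=-\av{h}$, $\,J'=\av{v\cdot\nabla q-v\cdot w}$ and $16J''=\av{F}$,
where
\begin{equation}\label{F}
F=16|\nabla q|^2+8\,\nabla q\cdot(qv-w)-8q\,v\cdot w .
\end{equation}
\end{lemma}

\begin{proof}
Since $\av{q}=\int\Delta p=0$, we have $J=\av{r}=-\av{h}$. By~\eqref{time},
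\begin{equation}\label{J1}
2J'=-\int(h\Delta p+p\Delta q)=-\int(h+q)\Delta p .
\end{equation}
The last expression equals $\av{v\cdot\nabla(h+q)}$, so~\eqref{space} gives the
formula for $J'$. Differentiating~\eqref{J1} and integrating by parts, we get
\begin{align*}
4J''&\overset{\eqref{time}}{=}
-\int(h+q)\Delta^2p-\int\Big(\Delta q+\frac{\Delta^2p}{p}-q^2\Big)\Delta p\\
&\,=\,-\int(h+3q)\Delta^2p+\int q^2\Delta p\\
&\,=\,\int\nabla(h+3q)\cdot\nabla\Delta p-2\int q\,\nabla q\cdot\nabla p\\
&\overset{\eqref{space}}{=}
\av{(4\nabla q-2w)\cdot(\nabla q+qv)-2q\,v\cdot\nabla q}=\tfrac14\av{F}.
\qedhere
\end{align*}
\end{proof}

\subsection{Compute the constraints}

Adapting the terminology of~\cite{GYG}, call $R\in\cP$ a {\em constraint} if
$\av{R}=0$. For a vector field $W$ with entries in $\cP$, put
\[
\delta W=\frac{\dv(pW)}{p}=\dv W+v\cdot W .
\]
This is a constraint by Lemma~\ref{reg}(a). Since
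$\dv w=v\cdot\nabla h+|A|^2$, formulas~\eqref{space} give
\begin{equation}\label{delta}
\delta v=q,\qquad \delta w=v\cdot\nabla q-v\cdot w+|A|^2 .
\end{equation}
Only the following constraint is needed for Theorem~\ref{main}.

\begin{lemma}\label{cons}
The constraint $R=\delta\big(3rw+rqv+\tfrac97r^2v\big)$ equals
\begin{equation}\label{R}
4r\,v\cdot\nabla q+3r|A|^2+rq^2+2q\,v\cdot w+6|w|^2
+\tfrac97r^2q+\tfrac{15}7r\,v\cdot w .
\end{equation}
\end{lemma}

\begin{proof}
The product rule $\delta(fW)=f\,\delta W+\nabla f\cdot W$, together
with~\eqref{delta} and $\nabla r=2w$, gives
\begin{align*}
\delta(rw)&=r\,v\cdot\nabla q-r\,v\cdot w+r|A|^2+2|w|^2,\\
\delta(rqv)&=rq^2+r\,v\cdot\nabla q+2q\,v\cdot w,\\
\delta(r^2v)&=r^2q+4r\,v\cdot w .
\end{align*}
Add these with weights $3$, $1$ and $\frac97$.
\end{proof}

Up to the factor $p^6$, the expressions $\delta(rqv)$ and $\delta(r^2v)$ are the
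third order constraints $R^{(0)}_5$ and $R^{(0)}_6$ of~\cite{GYG}.

\section{Costa's EPI}\label{sec-3}

The argument in this section is Villani's~\cite{Villani}, in the present
notation. Let $n$ be arbitrary and $H(X_t)$ finite. By Lemma~\ref{deriv}
and~\eqref{delta}, $J'=\av{\delta w-|A|^2}=-\av{|A|^2}$. By
Lemma~\ref{reg}(b), $\frac{\dd}{\dd t}N(X_t)=N(X_t)J/n\ge0$. Hence
\[
\frac{\dd^2}{\dd t^2}N(X_t)=\frac{N(X_t)}{n^2}\big(J^2+nJ'\big)
=\frac{N(X_t)}{n^2}\Big(\av{h}^2-n\av{|A|^2}\Big)\le0,
\]
because $\av{h}^2\le\av{h^2}$ and $h^2\le n|A|^2$. This proves Costa's EPI,
along with $D(1,n)$ and $D(2,n)$.

\section{Third derivative of $H(X_t)$}\label{sec-4}

\subsection{Complete the squares}

\begin{lemma}\label{sos}
Let
\begin{gather*}
S_1=4\nabla q+qv-w+\tfrac12rv,\qquad S_2=qv-3w-\tfrac67rv,\\
G=3\big(r|A|^2-|w|^2\big)-|hv-w|^2 .
\end{gather*}
In every dimension,
\begin{equation}\label{identity}
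16J''=\av{|S_1|^2+|S_2|^2+G+\tfrac{3}{196}r^3}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{deriv} and~\ref{cons}, $16J''=\av{F+R}$. We show that $F+R$
equals the integrand in~\eqref{identity} at every point. In both expressions,
the terms containing $\nabla q$ or $|A|^2$ are
\[
16|\nabla q|^2+8\,\nabla q\cdot\big(qv-w+\tfrac12rv\big)+3r|A|^2 .
\]
To compare the other terms, write $hv-w=qv-w-rv$ and expand the squares using
$|v|^2=r$. The coefficients are
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|rrrrrr}
 & rq^2 & q\,v\cdot w & |w|^2 & r^2q & r\,v\cdot w & r^3\\
\hline
|S_1|^2 & 1 & -2 & 1 & 1 & -1 & \frac14\\
|S_2|^2 & 1 & -6 & 9 & -\frac{12}{7} & \frac{36}{7} & \frac{36}{49}\\
G & -1 & 2 & -4 & 2 & -2 & -1\\
\frac{3}{196}r^3 & 0 & 0 & 0 & 0 & 0 & \frac{3}{196}\\
\hline
F+R & 1 & -6 & 6 & \frac97 & \frac{15}{7} & 0
\end{array}
\]
The last row is read from~\eqref{F} and~\eqref{R}, and it is the sum of the four
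rows above it.
\end{proof}

\subsection{Proof of $D(3,n)$ for $n\le4$}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a point and choose an orthonormal basis in which the symmetric matrix $A$ is
diagonal, with entries $\lambda_1,\ldots,\lambda_n$. Then $w_i=\lambda_iv_i$ and
$h=\sum_j\lambda_j$, so
\begin{equation}\label{G}
G=\sum_{i=1}^nv_i^2
\bigg[\,3\sum_{j\ne i}\lambda_j^2-\Big(\sum_{j\ne i}\lambda_j\Big)^2\bigg].
\end{equation}
The inner sums have $n-1\le3$ terms, so each bracket is nonnegative by the
Cauchy--Schwarz inequality. Thus~\eqref{identity} gives
$16J''\ge\frac{3}{196}\av{r^3}$, which is the stated bound. The bound is
positive because a probability density on $\R^n$ is not constant. The assertion
about $H(X_t)$ follows from Lemma~\ref{reg}(b).
\end{proof}

\begin{remark}
As a check on the constants, take $X=0$ and $t=1$. Then $v=-x$ and $A=-I$, and
the integrand in~\eqref{identity} is
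\[
\tfrac{16}{7}r^3-\tfrac{23n+141}{7}r^2+(n^2+13n+54)r .
\]
The first three moments of $r$ are $n$, $n(n+2)$ and $n(n+2)(n+4)$, so the mean
of this expression is $32n$. This agrees with $16J''(1)$ for $J(t)=n/t$.
\end{remark}

\section{Conclusion and discussion}\label{sec-5}

The three semidefinite programs of Table~\ref{tab} can be replaced by one
constraint and the identity~\eqref{identity}. The dimension enters only
in~\eqref{G}. For $n\ge5$ the brackets there can be negative, and we make no
claim about $D(3,5)$. Some restriction on the dimension is unavoidable, as the
following proposition shows.

\begin{proposition}\label{large}
For every sufficiently large $n$, there are a random vector $X$ in $\R^n$, whose
law is a finite mixture of Gaussians, and a time $t>0$ such that
$\frac{\dd^3}{\dd t^3}H(X_t)<0$.
\end{proposition}

The reason is a known phase transition. For codes that approach the capacity of
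the Gaussian channel, the minimum mean-square error per coordinate develops a
jump as $n\to\infty$; see Merhav, Guo and Shamai~\cite{MGS} and Reeves and
Pfister~\cite[Section~3.2]{RP}. Such a jump is incompatible with the convexity
of $J$. Appendix~B gives a direct proof. We do not determine the smallest $n$
for which $D(3,n)$ fails.

\section*{Appendix A. Proof of Lemma~\ref{reg}}

(a) We use the usual conditional expectation argument, as in~\cite{GYG,AH}.
Differentiating the Gaussian kernel gives
\[
\frac{\partial^\alpha p}{p}(x)=t^{-|\alpha|/2}\,\E\big[P_\alpha(Z)\mid X_t=x\big],
\]
where $P_\alpha$ is, up to sign, a product of Hermite polynomials. By Jensen's
inequality,
\begin{equation}\label{moment}
\av{|\partial^\alpha p/p|^k}\le t^{-k|\alpha|/2}\,\E|P_\alpha(Z)|^k<\infty
\qquad(k\ge1).
\end{equation}
By H\"older's inequality, $\int|f|$ is therefore locally bounded in $t>0$ for
every $f\in p\cP$.

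Since $\partial_{x_i}f\in p\cP$ as well, both $f$ and $\partial_{x_i}f$ are
integrable on almost every line parallel to the $i$th axis. On such a line $f$
tends to zero at both ends, so $\int\partial_{x_i}f=0$. Since
$\partial_tf\in p\cP$, Fubini's theorem gives
\[
\int f(x,t)\,\dd x-\int f(x,s)\,\dd x
=\int_s^t\!\!\int\partial_\tau f(x,\tau)\,\dd x\,\dd\tau\qquad(0<s<t).
\]
Hence the integral of every element of $p\cP$ is continuous in time. This
applies to the inner integral on the right, so we may differentiate in $t$.

\medskip
(b) Let $\chi$ be smooth, radial, nonincreasing in $|x|$, equal to $1$ near the
origin and supported in the unit ball. For $L\ge2$, put $\chi_L(x)=\chi(x/L)$
and $H_L(t)=-\int\chi_L\,p\log p$. Since
$2\partial_t(p\log p)=\Delta(p\log p)-pr$, we have for $0<s<t$
\begin{equation}\label{cut}
2H_L(t)-2H_L(s)=\int_s^t\!\!\int\chi_L\,pr\,\dd x\,\dd\tau
-\int_s^t\!\!\int(p\log p)\,\Delta\chi_L\,\dd x\,\dd\tau .
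\end{equation}
At times in $[s,t]$ there is a constant $C$ such that
\[
-Cp\ \le\ -p\log p\ \le\ np\log L+L^{-n}.
\]
The first inequality follows from $p\le(2\pi s)^{-n/2}$, and the second from
$\log y\le y$ with $y=L^{-n}/p$. Thus $\int_{|x|\le L}|p\log p|=O(\log L)$
uniformly on $[s,t]$, and the last term of~\eqref{cut} is $O(L^{-2}\log L)$. The
first inequality also shows that the negative part of $-p\log p$ is integrable.
Letting $L\to\infty$ and using monotone convergence, we obtain
\[
H(X_t)=H(X_s)+\frac12\int_s^tJ(\tau)\,\dd\tau\qquad\text{in }(-\infty,+\infty].
\]
By (a), $J$ is finite and continuous, and (b) follows.\qed

\section*{Appendix B. Proof of Proposition~\ref{large}}

We use Shannon's coding theorem for the Gaussian channel with unit power and
unit noise variance~\cite[Theorem~9.1.1]{CT}: for $0<\rho<\frac12\log2$ there
are codes of $\lceil e^{n\rho}\rceil$ words in $\{x\in\R^n:|x|^2\le n\}$ whose
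probability of decoding error under the additive noise $Z$ tends to zero as
$n\to\infty$.

Let $\varepsilon=1/32$ and fix $\rho$ with $0<\log2-2\rho<\varepsilon/8$. Let
$X$ be a uniformly chosen word of such a code. With $I(\,\cdot\,;\cdot\,)$
denoting mutual information, put
\[
g(t)=\frac1nH(X_t)-\frac12\log(2\pi e)=\frac12\log t+\frac1nI(X;X_t).
\]
For large $n$,
\[
g(1)\ge\rho-o(1),\qquad
g(1-\varepsilon)\le\tfrac12\log(2-2\varepsilon),\qquad
g(1+\varepsilon)\le\tfrac12\log(2+\varepsilon).
\]
The first bound follows from Fano's inequality. The second holds because
$I(X;X_t)\le\log\lceil e^{n\rho}\rceil\le\frac n2\log2$. The third holds because
the isotropic Gaussian maximizes entropy for a given second moment. Using
$\log(1+y)\le y$, we get for large $n$
\[
g(1-\varepsilon)-2g(1)+g(1+\varepsilon)
\le-\frac{\varepsilon}{4}+\log2-2\rho+o(1)
<-\frac{\varepsilon}{8}=-4\varepsilon^2 .
\]
So $g''(\tau)<-4$ for some $\tau\in(1-\varepsilon,1+\varepsilon)$.

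On the other hand, \eqref{moment} with $|\alpha|=1$ and $k=2$ gives
$J(t)\le n/t$, and so $0\le g'(t)\le1/(2t)$. By the mean value theorem, there is
$\sigma\in(\frac12,\frac34)$ with
\[
g''(\sigma)=4\big(g'(\tfrac34)-g'(\tfrac12)\big)\ge-4 .
\]
Since $\sigma<\tau$, we have $g'''(t_0)<0$ for some $t_0>\frac12$. The Gaussian
mixture $X_{1/2}$ and the time $t_0-\frac12$ have the required property.\qed

\end{document}
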